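\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks, linkcolor=red, citecolor=blue, urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\title{KL Convergence of Discretized Reversible Diffusion:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

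\maketitle

\begin{abstract}
Reversible diffusions whose volatility grows with the objective value have been proposed as a faster alternative to Langevin Dynamics in global non-convex optimization. The main theorem of Fujino (arXiv:2305.11493) asserts a one-step inequality in KL divergence for the Euler--Maruyama discretization of such a diffusion. We show that this theorem is false as stated, so it has no proof at full strength. It fails for the standard Gaussian target on the line, at arbitrarily small step sizes. We then prove the same inequality, with the same constants, when the hypothesis $\vartheta\le\beta^2$ on the steepness of the volatility is strengthened by a factor polynomial in the dimension and in the height of the volatility. Neither dependence can be removed from our statement. The proof rests on a Taylor expansion and integration by parts, and needs no optimal coupling, Talagrand inequality or Malliavin calculus.
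\end{abstract}

\section{Introduction}

One way to minimize a non-convex function $F\in C^2(\R^n)$ with a global minimizer $x_*$ is to sample from the Gibbs distribution $\nu\propto e^{-\beta F}$ at a large inverse temperature $\beta$. Langevin Dynamics has $\nu$ as its stationary distribution, but it leaves local minima slowly when $\beta$ is large. Fujino \cite{Fujino} proposed to speed it up wherever $F$ exceeds a threshold $c>F(x_*)$, by running
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sqrt{2\beta^{-1}a(X_t)}\,dW_t,\qquad b=-a\nabla F+\beta^{-1}\nabla a,
\end{equation}
with the scalar coefficient
\begin{equation}\label{eq:a}
a(x)=1+\lambda\varphi(F(x)-c),\qquad \varphi(y)=1-e^{-\vartheta (y^+)^2},\qquad \lambda,\vartheta>0 .
\end{equation}
We write $\Lambda=\lambda+1$, so that $1\le a\le\Lambda$.

Theorem 3.1 of \cite{Fujino} states that, if $\vartheta\le\beta^2$ and the step size $\eta$ is small, an Euler--Maruyama step for \eqref{eq:sde} contracts the KL divergence to $\nu$ up to an explicit error of order $\eta^2$. This paper began as an attempt to simplify its proof. That aim cannot be met for the full statement, because the statement is false.

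\subsection{Our Contributions}

We first disprove the theorem. For $F(x)=x^2/2$ on $\R$, with all its hypotheses in force, the KL divergence can increase by at least $1$ at each of any prescribed number of steps, while the claimed error term is arbitrarily small (Theorem~\ref{thm:counter}). The same example refutes the iterated bound \cite[Corollary 3.2]{Fujino}.

We then prove the inequality, unchanged, under the hypothesis $\vartheta\le\beta^2/(2n\Lambda)^p$, where $p$ is a universal constant (Theorem~\ref{thm:main}). For fixed $n,\lambda,\vartheta$ this asks, like the original hypothesis, that the temperature be low enough. The result covers every step size satisfying the two bounds used in \cite{Fujino}, and every iteration $k\ge0$. For arbitrary $\lambda,\vartheta,c,\beta$, the inequality holds after the smoothness constant is enlarged. Hence the qualitative conclusion of \cite{Fujino} survives: the algorithm converges exponentially up to a bias of order $\eta$.

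\subsection{Related Works}

Diffusions with a prescribed stationary distribution are described in \cite{Ma} and used for optimization in \cite{Erdogdu}. The coefficient \eqref{eq:a} is modelled on the landscape modification of \cite{Fang}.

As in \cite{Fujino}, we differentiate the KL divergence along an interpolation of one step. We take this framework from Vempala and Wibisono \cite{Vempala}, who treat constant $a$. Both papers control $\E|\nabla F|^2$ by an optimal coupling and Talagrand's inequality. Chewi et al.\ \cite{Chewi} control it by the Fisher information through an integration by parts, and Balasubramanian et al.\ \cite{Bala} use this to analyze Langevin Monte Carlo with step sizes of order $1/L$. That is the simplest argument we know for constant $a$. We use two weighted versions of it, and for constant $a$ our proof reduces to it.

For non-constant coefficients, the closest work we know is by Li, Wang and Wang \cite{Li}. Extending the additive-noise analysis of \cite{Mou}, they bound the KL divergence between the Euler scheme and the diffusion by $O(\eta^2)$ on a finite time interval. They assume $C^3$ coefficients and a regular initial density, and estimate two derivatives of the numerical log-density by Malliavin calculus. Our bound has lower order, but it is uniform in time and applies to \eqref{eq:a}, which in general is not $C^2$. Falk et al.\ \cite{Falk} prove Wasserstein convergence of a tamed scheme with a position-dependent preconditioner, and Gatmiry and Vempala \cite{Gatmiry} analyze a Riemannian discretization.

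Two further ingredients are classical. One is Tweedie's formula for the derivatives of the log-density of a Gaussian mixture (see \cite{Efron}). The other is an integration by parts that removes the Hessian of a log-density, familiar from computations of Fisher information along the heat flow \cite{McKean}. What we add is their use to bound the term omitted in \cite{Fujino}.

\section{Preliminaries}

This section fixes notation and lists the standard facts that we quote. We write $|\cdot|$ for the Euclidean and operator norms, and $\|U\|=(\E|U|^2)^{1/2}$ for a random vector $U$.

\subsection{Reversible Diffusion}

The drift in \eqref{eq:sde} satisfies $b\nu=\beta^{-1}\nabla(a\nu)$, which makes the diffusion reversible with respect to $\nu$. Its Euler--Maruyama scheme is
\begin{equation}\label{eq:em}
\hat X_{k+1}=\hat X_k+\eta\, b(\hat X_k)+\sqrt{2\beta^{-1}\eta\, a(\hat X_k)}\,Z_k ,
\end{equation}
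where the $Z_k\sim\cN(0,I_n)$ are independent of each other and of $\hat X_0$. Let $\rho_k$ be the law of $\hat X_k$. For $0<t\le\eta$, let $X_t^k$ be the right side of \eqref{eq:em} with $t$ in place of $\eta$, and let $\rho_t^k$ be its law.

\subsection{Log-Sobolev Inequality}

The KL divergence and the relative Fisher information are
\[
H_\nu(\rho)=\int\rho\log\frac\rho\nu\,dx,\qquad J_\nu(\rho)=\int\rho\,\Bigl|\nabla\log\frac\rho\nu\Bigr|^2dx .
\]

\begin{definition}
The distribution $\nu$ satisfies the log-Sobolev inequality (LSI) with constant $\alpha>0$ if $2\alpha H_\nu(\rho)\le J_\nu(\rho)$ for all $\rho$. The function $F$ is $L$-smooth if $|\nabla^2F|\le L$ everywhere.
\end{definition}

LSI implies the Poincar\'e inequality $\alpha\operatorname{Var}_\nu f\le\E_\nu|\nabla f|^2$. It also implies that $\nu$ has Gaussian tails, so that every $\rho$ with $H_\nu(\rho)<\infty$ has a finite second moment \cite[Chapter 5]{Bakry}. If $F$ is also $L$-smooth, then $\alpha\le\beta L$, because integration by parts gives
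\[
1=\operatorname{Cov}_\nu(x_1,\beta\partial_1F)^2\le\alpha^{-1}\E_\nu[(\beta\partial_1F)^2]=\alpha^{-1}\E_\nu[\beta\partial_1^2F].
\]

We also use the usual chain rule for the KL divergence \cite[Sections 8.3, 10.1.2 and 10.4]{AGS}. Let $F$ be $L$-smooth, and let $\rho_t$ be a weakly continuous solution of $\partial_t\rho_t+\nabla\cdot(\rho_tu_t)=0$ on a compact interval on which $\int(|x|^2+|u_t|^2+|\nabla\log\rho_t|^2)\,d\rho_t$ is bounded. Then $H_\nu(\rho_t)$ is absolutely continuous, and
\begin{equation}\label{eq:chain}
\frac{d}{dt}H_\nu(\rho_t)=\int u_t\cdot\nabla\log\frac{\rho_t}{\nu}\,d\rho_t\qquad\text{for a.e. }t.
\end{equation}

\section{Main Results}

We state the original assertion and its correction, and then explain where they part.

\subsection{Theory}

Following \cite{Fujino}, put $\delta_k=\E[a(\hat X_k)^2]$, and let $\gamma_k$ be the largest $\gamma$ such that
\[
\gamma J_\nu(\rho_t^k)\le\E\Bigl[a(\hat X_k)\,\Bigl|\nabla\log\frac{\rho_t^k}{\nu}(X_t^k)\Bigr|^2\Bigr]\qquad\text{for all }t\in(0,\eta].
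\]
Then $1\le\delta_k\le\Lambda^2$ and $1\le\gamma_k\le\Lambda$. We disregard the case in which all these $\rho_t^k$ equal $\nu$, where there is nothing to prove. The definition in \cite{Fujino} also includes $t=0$. This can only lower $\gamma_k$ and leaves it at least $1$, so all our results apply to that definition too.

The inequality in question is
\begin{equation}\label{eq:main}
H_\nu(\rho_{k+1})\le e^{-\alpha\gamma_k\eta/\beta}H_\nu(\rho_k)+8\delta_k\eta^2nL^2 .
\end{equation}

\begin{claim}[{\cite[Theorem 3.1]{Fujino}}]
Under LSI with constant $\alpha$ and $L$-smoothness, \eqref{eq:main} holds whenever $k\ge2$, $\vartheta\le\beta^2$, and
\begin{equation}\label{eq:step}
\eta\le\frac{\delta_k}{(\lambda+2)^2L},\qquad \eta\le\frac{\alpha\sqrt{\gamma_k}}{4\beta(\lambda+2)^{3/2}L^2}.
\end{equation}
\end{claim}

The printed statement joins the two bounds in \eqref{eq:step} by $\vee$, but its proof uses both. We impose both, which gives the weaker assertion. Section~\ref{sec:counter} shows that even this is false.

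To state the correction, note that $\nabla a$ is locally Lipschitz, and put
\[
K_a=\operatorname*{ess\,sup}_{x\in\R^n}\,\max\{|\nabla a(x)|^2,\ |\nabla^2a(x)|\}.
\]
This is finite for $L$-smooth $F$. Indeed, $|\nabla F|^2\le2L(F-F(x_*))$, while $\varphi'$ and $\varphi''$ are bounded and have Gaussian decay.

\begin{theorem}\label{thm:main}
There is a universal constant $p$ with the following property. Let $F$ be $L$-smooth and let $\nu$ satisfy LSI with constant $\alpha$. Assume that $0<\eta\le 1/(4\Lambda L)$ and that
\[
\text{\upshape(i)}\quad\vartheta\le\frac{\beta^2}{(2n\Lambda)^p}\qquad\text{or}\qquad\text{\upshape(ii)}\quad K_a\le\frac{\beta L}{(2n\Lambda)^p}.
\]
Then \eqref{eq:main} holds for every $k\ge0$.
\end{theorem}

\begin{proof}
See Appendices~\ref{app:prep} and~\ref{app:main}.
\end{proof}

\begin{remark}
Since $\alpha\le\beta L$ and $\gamma_k\le\Lambda$, the second bound in \eqref{eq:step} already implies $\eta\le1/(4\Lambda L)$. Thus the only hypothesis of the Claim that we strengthen is the one on $\vartheta$. Condition (i) does not involve $F$ or $c$. Condition (ii) can be met for any parameters by replacing $L$ with $\max\{L,(2n\Lambda)^pK_a/\beta\}$.
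\end{remark}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, with $c_k=\gamma_0+\dots+\gamma_{k-1}$,
\[
H_\nu(\rho_k)\le e^{-\alpha\eta c_k/\beta}H_\nu(\rho_0)+8\eta^2nL^2\sum_{j=0}^{k-1}e^{-\alpha\eta(c_k-c_{j+1})/\beta}\delta_j
\le e^{-\alpha\eta k/\beta}H_\nu(\rho_0)+\frac{16\beta\Lambda^2nL^2}{\alpha}\,\eta .
\]
\end{corollary}

\begin{proof}
Iterate \eqref{eq:main}. For the second inequality use $\gamma_j\ge1$, $\delta_j\le\Lambda^2$, and $1-e^{-x}\ge x/2$ for $x=\alpha\eta/\beta\le1/4$.
\end{proof}

The first inequality is the conclusion of \cite[Corollary 3.2]{Fujino}.

\subsection{The Omitted Term}

Take $\beta=1$, and write $\rho=\rho_t^k$ and $\bar a(y)=\E[a(\hat X_k)\mid X_t^k=y]$. The diffusion term in the equation for $\rho$ is $\Delta(\bar a\rho)$. In \cite[Appendix B]{Fujino} it appears as $\nabla\cdot(\bar a\nabla\rho)$, and the part $\nabla a$ of the drift is left out. Together these changes discard the velocity field
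\[
\E[\nabla a(\hat X_k)\mid X_t^k=y]-\nabla\bar a(y),
\]
which vanishes for constant $a$ but not in general.

To leading order this field equals $-2t\,(\nabla^2\log\rho)\,a\nabla a$, which suggests that one needs good estimates for the Hessian of $\log\rho$. However, the field enters \eqref{eq:chain} only through its product with $g=\nabla\log(\rho/\nu)$, and $2(\nabla g)g=\nabla|g|^2$. One integration by parts therefore removes the Hessian. Every error is then bounded in terms of the Fisher information at the same time $t$, and no regularity has to be carried from one step to the next.

\section{Counterexamples}\label{sec:counter}

In this section $\beta=1$ and $F(x)=|x|^2/2$, so $\nu=\cN(0,I_n)$ and $\alpha=L=1$. The rescaling at the start of Appendix~\ref{app:prep} transfers the examples to any $\beta$.

For large $\lambda$, the drift points steeply uphill in a thin layer just above the level $F=c$. We start the chain below this level, so that the mass which crosses it is thrown upward by an amount of order $\lambda$. The entropy gained in return is only of order $\log\lambda$.

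\begin{theorem}\label{thm:counter}
Let $n=1$, $0<\vartheta\le1$ and $k_0\in\mathbb N$. There are $m,\lambda>0$ such that, for all sufficiently small $\eta$, the scheme \eqref{eq:em} with $c=1/(2\eta)$ and $\rho_0=\cN(\eta^{-1/2}-m\sqrt\eta,\,2\eta)$ satisfies
\[
H_\nu(\rho_k)+1\le H_\nu(\rho_{k+1})<\infty\qquad(0\le k\le k_0).
\]
In particular, the Claim and \cite[Corollary 3.2]{Fujino} are false.
\end{theorem}

\begin{proof}
Write $\hat X_k=\eta^{-1/2}+\sqrt\eta\,S_k^\eta$ and $V_k=F(\hat X_k)-c=S_k^\eta+\eta(S_k^\eta)^2/2$. Put $\psi=\varphi'-\varphi$. This function is continuous, vanishes on $(-\infty,0]$, and satisfies $|\psi|\le1$. The scheme becomes
\[
S_{k+1}^\eta=S_k^\eta+(1+\eta S_k^\eta)\bigl(\lambda\psi(V_k)-1\bigr)+\sqrt{2+2\lambda\varphi(V_k)}\,Z_k,\qquad S_0^\eta=S_0\sim\cN(-m,2).
\]
Let $S_k$ solve this recursion with $\eta=0$. The coefficients are continuous and grow at most linearly, uniformly in $\eta\le1$. By dominated convergence, $S_k^\eta\to S_k$ in $L^2$ as $\eta\to0$.

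Let $h$ denote differential entropy. Up to a constant independent of $k$, we have $H_\nu(\rho_k)=\E V_k-h(S_k^\eta)$. Moreover,
\[
\tfrac12\log(4\pi e)\le h(S_k^\eta)\le\tfrac12\log\bigl(2\pi e\|S_k^\eta\|^2\bigr).
\]
The lower bound holds because $S_k^\eta$ is a mixture of Gaussians of variance at least $2$, and the upper bound because Gaussians maximize entropy at a given variance. So all the divergences are finite, and
\begin{equation}\label{eq:gain}
\liminf_{\eta\to0}\bigl(H_\nu(\rho_{k+1})-H_\nu(\rho_k)\bigr)\ge\lambda\,\E\psi(S_k)-1-\log\|S_{k+1}\| .
\end{equation}

Next we bound $\E\psi(S_k)$ from below, uniformly in $\lambda$. Consider the random walk
\[
R_j=S_0-j+\sqrt2\,(Z_0+\dots+Z_{j-1})\sim\cN\bigl(-m-j,\,2(j+1)\bigr).
\]
We have $S_k=R_k$ unless $R_j>0$ for some $j<k$. Since $\varphi$ vanishes on $(-\infty,0]$, Gaussian integration by parts gives, for $m\ge4(k+1)$,
\[
\E\varphi'(R_k)=\E\Bigl[\varphi(R_k)\,\frac{R_k+m+k}{2(k+1)}\Bigr]\ge2\,\E\varphi(R_k).
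\]
Hence $\E\psi(R_k)\ge\E\varphi(R_k)$, and
\[
\E\psi(S_k)\ge\varphi(1)\,\PP(R_k>1)-2\sum_{j<k}\PP(R_j>0).
\]
The right side does not depend on $\lambda$. For fixed $j$ and $x$, we have $\log\PP(R_j>x)\sim-m^2/(4(j+1))$ as $m\to\infty$, so the first term dominates. Fix $m$ such that the right side is positive for all $k\le k_0$.

For $\lambda\ge1$ the recursion gives $\|S_{k+1}\|\le C_{m,k_0}\lambda$. We can therefore fix $\lambda$ so large that the right side of \eqref{eq:gain} is at least $2$ for all $k\le k_0$. This proves the stated increase.

Finally, take $\eta\le1/(4(\lambda+2)^2)$. Then \eqref{eq:step} holds, even with $\gamma_k$ and $\delta_k$ replaced by $1$, and $8\delta_k\eta^2<1$. For $k\ge2$ the Claim would give $H_\nu(\rho_{k+1})<H_\nu(\rho_k)+1$, and \cite[Corollary 3.2]{Fujino} would give $H_\nu(\rho_k)<H_\nu(\rho_0)+k$. Both are contradicted when $k_0\ge2$.
\end{proof}

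\begin{remark}
If $\vee$ is read literally as a maximum, no smallness of $\vartheta$ rescues the statement. Take $n=1$, $\lambda=8$, $\eta=1/2$, any $\vartheta,c>0$, and $\rho_0=\cN(R,1)$ with $R\to\infty$. Then $\hat X_k/R\to(-7/2)^k$ in $L^2$ and $\delta_k\to81$, so the first bound in \eqref{eq:step} holds. The entropy bounds above give $H_\nu(\rho_k)/R^2\to\frac12(49/4)^k$, which violates \eqref{eq:main}.
\end{remark}

Theorem~\ref{thm:counter} allows any fixed $\vartheta\in(0,1]$, so the threshold in condition (i) has to depend on $\lambda$. The next example shows that it also has to depend on $n$. It concerns the step $k=0$, which Theorem~\ref{thm:main} includes.

\begin{proposition}
Fix $\lambda,\vartheta>0$, and let $c=n/2$, $\eta=n^{-3/4}$ and $\rho_0=\nu$. Then \eqref{eq:main} fails at $k=0$ for all large $n$.
\end{proposition}

\begin{proof}
Put $\tau=\sqrt{n\eta}=n^{1/8}$ and $S_k=(F(\hat X_k)-c)/\tau$. Since $F(\hat X_0)$ has the Gamma distribution with shape $n/2$, Stirling's formula shows that $S_0$ has density $(1+o(1))\sqrt{\eta/\pi}$, locally uniformly. Condition on $S_0=y\ne0$. Then $|\hat X_0|^2=n+2\tau y$, and with $a_0=1+\lambda\varphi(\tau y)$,
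\[
\tau(S_1-y)=\sqrt{2\eta a_0}\,\hat X_0\cdot Z_0+\eta a_0\bigl(|Z_0|^2-|\hat X_0|^2\bigr)+\eta\lambda\varphi'(\tau y)|\hat X_0|^2+o_{\PP}(1).
\]
The second and third terms tend to $0$ in probability. So the conditional law of $S_1$ tends to $\cN(y,2)$ if $y<0$, and to $\cN(y,2\Lambda)$ if $y>0$. Let $q_k=\PP(-1\le S_k\le0)$, and let $\Phi$ be the standard normal distribution function. Then $q_0\sim\sqrt{\eta/\pi}$, and Fatou's lemma gives
\[
\liminf_{n\to\infty}\frac{q_1}{q_0}\ge\int_{-1}^0\Bigl[1-\Phi\Bigl(\frac z{\sqrt2}\Bigr)+\Phi\Bigl(\frac z{\sqrt{2\Lambda}}\Bigr)\Bigr]dz>1 .
\]
By Jensen's inequality, $H_\nu(\rho_1)\ge q_1\log(q_1/q_0)-q_1+q_0$. For large $n$ this is at least a positive constant times $n^{-3/8}$, whereas the right side of \eqref{eq:main} is at most $8\Lambda^2n^{-1/2}$.
\end{proof}

\section{Conclusion and Future Work}

The hypothesis $\vartheta\le\beta^2$ does not suffice for \eqref{eq:main}, because freezing a state-dependent volatility creates an error that Langevin Dynamics does not have. When the volatility varies slowly enough, this error is absorbed by the Fisher information and the existing error term, and \eqref{eq:main} holds with its original constants.

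We have not tried to optimize the exponent $p$, and we do not know the sharp threshold for $\vartheta$. In particular, the choice $\lambda=\beta$, $\vartheta=1$ in the experiments of \cite{Fujino} is covered only through condition (ii), with a much larger $L$ and a much smaller step. Like the Claim, our results concern a fixed threshold $c$ and do not cover its adaptive update.

\appendix

\section{Preparation for the Proof}\label{app:prep}

Replacing $(\beta,F,L,c,\vartheta,\eta)$ by $(1,\beta F,\beta L,\beta c,\vartheta/\beta^2,\eta/\beta)$ changes neither the chain nor the statement of Theorem~\ref{thm:main}. So let $\beta=1$. Fix $k$. We may assume $H_\nu(\rho_k)<\infty$, and then $\rho_k$ has a finite second moment.

Let $p\ge2$, and put $\varepsilon^2=(2n\Lambda)^{1-p/2}\le1$ and $\omega=(|\nabla F|^2+L)^{1/2}$. Apart from the local Lipschitz continuity of $\nabla a$, all we use about $a$ is
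\begin{equation}\label{eq:slow}
1\le a\le\Lambda,\qquad|\nabla a|\le\varepsilon^2\omega,\qquad|\nabla^2a|\le\varepsilon^2\omega^2\quad\text{a.e.}
\end{equation}
Under (i), this follows from $|\varphi'|\le\sqrt\vartheta$, $|\varphi''|\le2\vartheta\le2\sqrt\vartheta$ and $2\lambda\sqrt\vartheta\le\varepsilon^2$. Under (ii), it follows from $K_a\le\varepsilon^4L\le\varepsilon^4\omega^2$.

For $0<t\le\eta$, write $X=\hat X_k$, $Z=Z_k$, $a_0=a(X)$, $\rho=\rho_t^k$, and
\[
Y=X+t\,b(X)+\sqrt{2ta_0}\,Z,\qquad\xi=-\frac{Z}{\sqrt{2ta_0}},\qquad s=\nabla\log\rho,\qquad g=s+\nabla F .
\]
\emph{In a random expression, a function written without an argument is evaluated at $Y$.} Let $P(x,y)$ be the Gaussian density of $Y$ given $X=x$, so that $\xi=\nabla_y\log P(X,Y)$. Differentiating $\rho(y)=\E P(X,y)$ twice gives Tweedie's formulas
\begin{equation}\label{eq:tweedie}
s=\E[\xi\mid Y],\qquad\nabla s=\E\Bigl[(\xi-s)\xi^\top-\frac{I_n}{2ta_0}\Bigm|Y\Bigr].
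\end{equation}
In particular, $s$ and $\nabla s$ have moments of all orders, and $\|g\|<\infty$.

\begin{lemma}\label{lem:identity}
The function $t\mapsto H_\nu(\rho_t^k)$ is locally absolutely continuous on $(0,\eta]$, and its upper limit at $0$ is at most $H_\nu(\rho_k)$. Its derivative is almost everywhere
\begin{equation}\label{eq:D}
D=-\E[a_0|g|^2]+\E\bigl[a_0\,g\cdot(\nabla F-\nabla F(X))\bigr]+\E[g\cdot r],\qquad r=\nabla a(X)+(a-a_0)(\xi-s).
\end{equation}
\end{lemma}

\begin{proof}
We have $\partial_tP=-\nabla_y\cdot\bigl(P\,(b(x)-a(x)\nabla_y\log P)\bigr)$. Averaging over $X$ shows that $\rho$ solves the continuity equation with velocity $\E[b(X)-a_0\xi\mid Y=y]$. By \eqref{eq:chain}, the derivative is $\E[g\cdot(b(X)-a_0\xi)]$. Now
\[
b(X)-a_0\xi=-a_0g+a_0(\nabla F-\nabla F(X))+r-a\,(\xi-s),
\]
and the last term has conditional mean zero given $Y$. This proves \eqref{eq:D}.

Let $Q(y,\cdot)$ be the density of $\cN(y,2ta(y)I_n)$. Jensen's inequality gives $\E\log\frac{\rho(Y)Q(Y,X)}{\rho_k(X)P(X,Y)}\le0$, that is,
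\[
H_\nu(\rho)-H_\nu(\rho_k)\le\E\Bigl[F-F(X)+\frac n2\log\frac a{a_0}+\frac{|Y-X|^2}{4ta}-\frac{|Z|^2}2\Bigr].
\]
The right side tends to $0$ with $t$, by dominated convergence.
\end{proof}

Our goal is the differential inequality
\begin{equation}\label{eq:goal}
D\le-\tfrac12\E[a_0|g|^2]+16\,\delta_knL^2t .
\end{equation}
The change of variable $x\mapsto x/\sqrt t$ replaces $(t,L)$ by $(1,tL)$, preserves \eqref{eq:slow}, and multiplies both sides of \eqref{eq:goal} by $t$. \emph{Until \eqref{eq:goal} is proved, we therefore assume $t=1$ and $\Lambda L\le1/4$.}

All errors will be measured by one function $w$, which is comparable to $\min\{\omega,\omega^2\}$. Put
\[
\chi=\frac{\omega^2}{1+\omega^2},\qquad w=\omega\sqrt\chi .
\]
Since $\omega$ is $L$-Lipschitz and $\omega^2\ge L$, we have
\begin{equation}\label{eq:w}
\chi\le w,\qquad\chi\omega\le w,\qquad L\le\min\{\omega,\omega^2\}\le2w,\qquad\omega|\nabla\chi|\le2L\chi .
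\end{equation}
The letter $C$ denotes universal constants that do not depend on $p$. For random variables, $U=\cO(W)$ means that
\[
|U|\le\bigl(2n\Lambda(1+|Z|+|s|)\bigr)^C\,W\qquad\text{almost surely}.
\]

\begin{lemma}\label{lem:moment}
We have $\omega(x)=\cO(\omega)$ uniformly for $x$ in the segment $[X,Y]$. If $U=\cO(w)$, then $\|U\|\le(2n\Lambda)^C(\|g\|+L)$.
\end{lemma}

\begin{proof}
Since $|b|\le2\Lambda\omega$, every $x$ in the segment satisfies
\[
|\omega(x)-\omega(X)|\le L|Y-X|\le\tfrac12\omega(X)+\sqrt L\,|Z| .
\]
As $\omega\ge\sqrt L$ everywhere, this gives $M^{-1}\le\omega(x)/\omega(X)\le M$ with $M=2(1+|Z|)$. The first assertion follows, and so does $M^{-2}\le w/w(X)\le M^2$.

For $j\ge1$, \eqref{eq:tweedie} gives $|s|^j\le\E[M^j\mid Y]$. Since $M$ is independent of $X$,
\[
\E[|s|^jw^2]\le\E[M^jw^2]\le\E[M^{j+4}]\,\E[w(X)^2]\le\frac{\E[M^{j+4}]}{\E[M^{-4}]}\,\E[w^2].
\]
Here $1/\E[M^{-4}]\le\E[M^4]$, and each moment of $M$ is bounded by a power of $2n$. Hence $\|U\|\le(2n\Lambda)^C\|w\|$. Finally, write $\nabla F=g-s$, integrate by parts, and use \eqref{eq:w}:
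\[
\|w\|^2=\E\bigl[\chi|\nabla F|^2+L\chi\bigr]=\E\bigl[\chi\nabla F\cdot g+\nabla\cdot(\chi\nabla F)+L\chi\bigr]\le\|w\|\bigl(\|g\|+(n+3)L\bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:remainder}
Both $L(a-a_0)$ and $L\nabla a(X)$ are $\cO(\varepsilon w)$, and
\[
|\E[g\cdot r]|\le(2n\Lambda)^C\varepsilon\,\|g\|\,(\|g\|+L).
\]
\end{lemma}

\begin{proof}
Consider the vector field $v=(1-\chi)\,a\nabla a$. By \eqref{eq:slow} and \eqref{eq:w},
\begin{equation}\label{eq:v}
|v|\le\Lambda\varepsilon^2\sqrt\chi,\qquad
|\nabla\cdot v|=\Bigl|\frac{|\nabla a|^2+a\Delta a}{1+\omega^2}-a\nabla a\cdot\nabla\chi\Bigr|\le3n\Lambda\varepsilon^2 .
\end{equation}
We first show that
\begin{equation}\label{eq:taylor}
a-a_0=-2\,v\cdot\xi+\cO(\varepsilon w),\qquad\nabla a(X)=v/a_0+\cO(\varepsilon w).
\end{equation}
By Lemma~\ref{lem:moment}, we have $Y-X=-2a_0\xi+\cO(\omega)$. Also, on the segment $[X,Y]$, the functions $a$ and $\nabla a$ have Lipschitz constants $\cO(\varepsilon^2\omega)$ and $\cO(\varepsilon^2\omega^2)$.

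If $\omega\le1$, then $Y-X=\cO(1)$, and Taylor's formula gives
\[
a-a_0=-2a_0\nabla a\cdot\xi+\cO(\varepsilon^2\omega^2),\qquad\nabla a(X)=\nabla a+\cO(\varepsilon^2\omega^2).
\]
Moreover $a_0\nabla a-v=(a_0-a+\chi a)\nabla a=\cO(\varepsilon^2\omega^2)$. Since $\omega^2\le2w$, we obtain \eqref{eq:taylor}.

If $\omega>1$, then $v$ and $\nabla a(X)$ are $\cO(\varepsilon^2\omega)$. The difference $a-a_0$ is both $\cO(1)$ and $\cO(\varepsilon^2\omega^2)$, hence $\cO(\varepsilon\omega)$. Since $\omega\le2w$, every term in \eqref{eq:taylor} is $\cO(\varepsilon w)$.

This proves \eqref{eq:taylor}. The first assertion of the lemma follows, because $L|v|\le2\Lambda\varepsilon^2w$.

Next, \eqref{eq:taylor} gives $r=v/a_0-2(\xi-s)(\xi\cdot v)+\cO(\varepsilon w)$. By \eqref{eq:tweedie}, the explicit part has conditional mean $-2(\nabla s)v$ given $Y$. Furthermore, $\nabla s=\nabla g-\nabla^2F$ and $(\nabla^2F)v=\cO(\varepsilon w)$. Therefore
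\begin{equation}\label{eq:key}
\E[g\cdot r]=-\E\bigl[v\cdot\nabla|g|^2\bigr]+\E[g\cdot\cO(\varepsilon w)]
=\E\bigl[|g|^2(\nabla\cdot v+v\cdot s)\bigr]+\E[g\cdot\cO(\varepsilon w)].
\end{equation}
Now use \eqref{eq:v}, together with $\sqrt\chi\,|s|\le1+\chi|s|^2$ and $\chi|g|\le\chi|s|+\chi\omega=\cO(w)$, to get
\[
|g|^2\bigl(|\nabla\cdot v|+|v\cdot s|\bigr)\le4n\Lambda\varepsilon^2|g|^2+|g|\,\cO(\varepsilon w).
\]
This bound and $\|g\|,\|\nabla g\|<\infty$ show that the locally Lipschitz field $\rho|g|^2v$ and its divergence are integrable, which justifies the integration by parts in \eqref{eq:key}. The Cauchy--Schwarz inequality and Lemma~\ref{lem:moment} complete the proof.
\end{proof}

\section{Main Proof}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove \eqref{eq:goal}, still with $t=1$ and $\Lambda L\le1/4$. Put
\[
G=\|\sqrt{a_0}\,g\|,\qquad B=L\sqrt{n\delta_k},\qquad T=\|\sqrt{a_0}\,(\nabla F-\nabla F(X))\|,\qquad U=L\,\|a_0^{3/2}\nabla F\| .
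\]
These are finite, with $G\ge\|g\|$ and $B\ge L$. By Lemmas~\ref{lem:moment} and~\ref{lem:remainder}, there is a universal $C_0$ such that $\cE=(2n\Lambda)^{C_0}\varepsilon\,(G+B)$ satisfies
\[
\E[g\cdot r]\le G\cE,\qquad L\,\|(a_0^3-a^3)(\xi-s)\|\le\cE,\qquad L\,\|\sqrt{a_0}\,\nabla a(X)\|\le\cE .
\]
Fix $p=4C_0+30$. Then $\cE\le2^{-7}(G+B)$. By \eqref{eq:D}, we have $D\le-G^2+G(T+\cE)$, so it remains to bound $T$.

Write $\nabla F=g-\xi+(\xi-s)$. We apply Gaussian integration by parts, given $X$, to the second term, and $\E[\xi-s\mid Y]=0$ to the third:
\[
U^2=L^2\,\E\bigl[a_0^3\,\nabla F\cdot g+a_0^3\,\Delta F+(a_0^3-a^3)\nabla F\cdot(\xi-s)\bigr]\le\tfrac14UG+\tfrac14B^2+U\cE .
\]
Thus $U\le G/4+B/2+\cE$. Next, $T\le L\|\sqrt{a_0}\,(Y-X)\|$ and
\[
Y-X=-a_0\nabla F+a_0(\nabla F-\nabla F(X))+\nabla a(X)+\sqrt{2a_0}\,Z .
\]
The triangle inequality gives $T\le U+T/4+\cE+\sqrt2\,B$. Consequently,
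\[
T+\cE\le\tfrac13G+\tfrac43\bigl(\tfrac12+\sqrt2\bigr)B+\tfrac{11}3\cE\le\tfrac38G+2\sqrt2\,B,
\]
and
\[
D\le-\tfrac58G^2+2\sqrt2\,GB\le-\tfrac12G^2+16B^2 .
\]
This is \eqref{eq:goal}.

Return to general $t\in(0,\eta]$. By \eqref{eq:goal}, the definition of $\gamma_k$, and LSI,
\[
\frac d{dt}H_\nu(\rho_t^k)\le-\alpha\gamma_kH_\nu(\rho_t^k)+16\,\delta_knL^2t\qquad\text{for a.e. }t .
\]
Multiply by $e^{-\alpha\gamma_k(\eta-t)}\le1$ and integrate over $(0,\eta]$, using Lemma~\ref{lem:identity} at the left endpoint. We obtain
\[
H_\nu(\rho_{k+1})\le e^{-\alpha\gamma_k\eta}H_\nu(\rho_k)+8\delta_k\eta^2nL^2,
\]
which is \eqref{eq:main} with $\beta=1$.
\end{proof}

\end{document}
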